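\documentclass[10pt,oneside]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,parskip}
\usepackage[round]{natbib}
\usepackage[letterpaper,margin=1.1in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\regret}{Regret}
\DeclareMathOperator{\LP}{LP}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\sign}{sign}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]

\title{When Regret Scales as $S^{3/4}$:\\ Online Resource Allocation in Episodic MDPs with Reactive Requests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
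\maketitle

\begin{abstract}
We study online resource allocation in an episodic Markov decision process with unknown transitions, where each request is observed before it is served and may react to all earlier episodes. Regret is measured against a planner who knows the transitions and paces the budget evenly in expectation. With $S$ states, known regret bounds grow as $\sqrt S$ for a fixed reward and as $S$ for adversarial rewards. We show that a third rate, $S^{3/4}$, is the correct one in two settings. Let $A$ be the number of actions, $H$ the horizon and $T$ the number of episodes, and let the budget parameter be constant. First, if each request can be served by at most $J\ge2$ policies, the minimax regret is $\tilde\Theta(H^{3/2}S^{3/4}\min\{J,S\}^{1/4}\sqrt{AT})$. Second, suppose that all policies are allowed, that the rows of the transition kernel are drawn independently from arbitrary known priors, and that requests depend on the kernel only through the history. Then a dual method with posterior sampling has Bayesian regret $\tilde O(H^2S^{3/4}\sqrt{AT})$. For one such prior, a fixed and publicly known request rule forces regret $\Omega(H^{3/2}S^{3/4}\sqrt{AT})$ on every algorithm. Both lower bounds assume that $S$ exceeds an absolute constant, $H\ge3\log_2S$, and $T\ge S^5AH^3$.
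\end{abstract}

\section{INTRODUCTION}

We consider a service system that spends a fixed budget on a stream of requests, each of which takes several stages to serve. A course of treatment and a session with a recommender system are typical examples. \citet{lee2023} model the service as an episodic Markov decision process (MDP) with an unknown transition kernel, extending the single-stage framework of \citet{balseiro2023}. In their \emph{observe-then-decide} regime, the reward and consumption functions of a request are revealed before its episode starts. For i.i.d.\ requests and a budget of $TH\rho$, they prove a regret bound of $\tilde O(\rho^{-1}H^{3/2}S\sqrt{AT})$. They point out a gap of $\sqrt S$ to the lower bound $\Omega(H^{3/2}\sqrt{SAT})$ of \citet{domingues2021}.

The extra factor pays for estimating each transition distribution well against all value functions at once. It also appears in other work on budgets \citep{brantley2020}, and it has been removed in several neighboring problems. These include learning with a fixed reward \citep{azar2017,zhang2024}, exploration for rewards chosen in advance \citep{zhang2020}, and constrained MDPs \citep{liu2026}. Very recently it was removed for adversarial losses when the benchmark is one fixed policy \citep{li2026,zhang2026}. In the other direction, \citet{wu2021} show that linear dependence on $S$ is necessary and sufficient when an adversary reveals a high-dimensional reward before each episode and the benchmark adapts to it.

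Requests in a service system are seldom independent of its past. Customers respond to the outcomes of earlier customers, and bidding software adjusts to observed performance. The dual price of the resource is itself computed from past episodes. We call requests that may depend on the history \emph{reactive}. Two features often separate them from an all-powerful adversary. A request may come with a short \emph{menu} of admissible policies, such as a few treatment protocols. Its source may also be \emph{uninformed}, knowing no more about the kernel than the history shows. We ask whether either feature removes the factor $\sqrt S$, and we find that each removes exactly $S^{1/4}$ of it. For the second feature, our upper bound assumes independent priors on the rows of the kernel.

\paragraph{Our Contributions}
Table~\ref{tab} summarizes the results. The benchmark knows the kernel and paces the budget evenly in expectation. For i.i.d.\ requests it is, in expectation, at least the clairvoyant benchmark of \citet{lee2023}.

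\begin{table}[h]
\centering\small
\begin{tabular}{lllll}
\toprule
Requests & Menus & Kernel & Upper bound & Lower bound\\
\midrule
fixed, no budget (known) & all policies & worst case & $H^{3/2}S^{1/2}$ & $H^{3/2}S^{1/2}$\\
reactive (Thms.~\ref{t1}, \ref{t2}) & $2\le J\le S$ policies & worst case & $H^{3/2}S^{3/4}J^{1/4}$ & $H^{3/2}S^{3/4}J^{1/4}$\\
reactive (Thms.~\ref{t1}, \ref{t2}) & $J\ge S$ policies & worst case & $H^{3/2}S$ & $H^{3/2}S$\\
uninformed (Thms.~\ref{t3}, \ref{t4}) & all policies & independent rows & $H^{2}S^{3/4}$ & $H^{3/2}S^{3/4}$\\
\bottomrule
\end{tabular}
\caption{Regret divided by $\sqrt{AT}$, up to logarithmic factors, for constant $\rho$, large $S$, $H\ge3\log_2S$ and $T\ge S^5AH^3$. The third row is the analogue, for step-dependent kernels, of the result of \citet{wu2021}.}
\label{tab}
\end{table}

In this range of parameters we determine the minimax regret for every menu size $J\ge2$. The upper bound rests on an estimator that tests each value function on the samples collected just after it was used.

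For uninformed requests with all policies allowed, we prove that posterior sampling attains the exponent $3/4$ for every prior with independent rows. We also prove that no algorithm can improve the exponent for all such priors, even if the rule generating the requests is deterministic and published in advance. Dependence on the public history is therefore enough to make the problem polynomially harder than learning with a fixed reward.

Both results concern the reuse of samples for questions that depend on those samples, the subject of adaptive data analysis \citep{dwork2015,hardt2014}. \citet{elder2016} introduced a Bayesian model in which the questioner has no private information, and used error-correcting codes to obtain ambiguous posteriors. Our lower bound for uninformed requests builds on that idea. What it adds is a prior whose posterior is ambiguous at a constant fraction of all sample sizes, at the largest possible scale up to logarithms. In contrast, \citet{osband2017} obtain the exponent $1/2$ for posterior sampling with Dirichlet priors and a fixed reward.

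Three questions remain open. For uninformed requests with all policies allowed and \emph{correlated} rows, we only place the exponent between $3/4$ and $1$. The last row of Table~\ref{tab} has a gap of $\sqrt H$. Our lower bounds use no resource, so they do not address the dependence on $\rho$. We also note that they rely on reactive requests and say nothing about i.i.d.\ ones.

\section{PROBLEM SETTING}

\paragraph{Finite-horizon Episodic MDP}
There are $S\ge2$ states, $A\ge2$ actions, $H$ steps, and a known initial distribution $p$. Let $\cX=\cS\times\cA\times[H]$. We call $x=(s,a,h)\in\cX$ a \emph{row}, and we write $P_x$ for the unknown distribution of the next state. For uniform notation, a next state is also drawn after step $H$. Policies are deterministic and Markov, and the decision-maker may randomize among them. Let $q^{P,\pi}(x)$ be the probability that $\pi$ visits $x$, and let $V^\pi(r)=\ip{r}{q^{P,\pi}}$. For $v\in\mathbb R^{\cS}$, let $\sd_x(v)$ be its standard deviation under $P_x$.

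We use the usual coupling in which each row has a \emph{stack} $y_{x,1},y_{x,2},\ldots$ of i.i.d.\ draws from $P_x$, and the $i$th visit to $x$ reads $y_{x,i}$. The number of visits to $x$ before episode $t$ is $N_t(x)$. Throughout, $\iota=2\ln(2HSAT)$ and $n^+=\max\{1,n\}$.

\paragraph{Reactive Requests}
A request is a triple $\gamma=(f,g,\Pi)$ of a reward function $f\in[0,1]^{\cX}$, a consumption function $g\in[0,1]^{\cX}$, and a menu $\Pi$ of policies. A menu is \emph{full} if it contains every policy, as in \citet{lee2023}. In episode $t$, the decision-maker observes $\gamma_t\sim\cD_t$ and chooses $\pi_t\in\Pi_t\cup\{\bot\}$. Here $\bot$ is rejection, which gives no reward, consumption or samples, so $V^\bot(f)=V^\bot(g)=0$. Let $F_t$ and $G_t$ be the realized reward and consumption of the episode. The constraint $\sum_tG_t\le TH\rho$, with $\rho\in(0,1)$, must hold surely.

The law $\cD_t$ may be any function of the earlier requests, decisions and trajectories, of an independent random seed, and of $P$. The requests are \emph{uninformed} if this function does not take $P$ as an argument. Our algorithms do not need to know the function.

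\paragraph{Regret}
Let $\LP(\cD)$ be the supremum of $\E[V^{\pi(\gamma)}(f)]$, for $\gamma\sim\cD$, over randomized selections $\pi(\gamma)\in\Pi\cup\{\bot\}$ with $\E[V^{\pi(\gamma)}(g)]\le H\rho$. We define
\[
\regret=\sum_{t=1}^T\LP(\cD_t)-\sum_{t=1}^TF_t .
\]
For i.i.d.\ requests, averaging the clairvoyant's choice over the episode index and over the other requests gives a feasible selection. Hence $T\LP(\cD)$ is at least the expected clairvoyant optimum. For general requests some pacing of the benchmark is needed, since regret against the clairvoyant can be linear even without transitions \citep{gur2019}. When $g\equiv0$, the benchmark is, in expectation, the value of the best policy for each request.

\paragraph{Independent Priors}
In the Bayesian setting, the rows $P_x$ are drawn independently from known priors, and expectations include this draw. The priors are arbitrary and may differ between rows.

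\section{FORMULATION}\label{sec:form}

The lemmas of this section are proved in Appendix~\ref{app:form}.

\subsection{Planning with Changing Rewards}

We price the resource as in \citet{balseiro2023} and \citet{lee2023}. An episode is \emph{active} if the remaining budget at its start is at least $H$. Requests in the other episodes are rejected, so the budget is never exceeded. Starting from $\lambda_1=0$, in each active episode we set
\begin{equation}\label{dual}
r_t=\frac{1+\rho f_t-\lambda_tg_t}{2}\in[0,1]^{\cX},\qquad
\lambda_{t+1}=\operatorname{Proj}_{[0,1]}\left(\lambda_t+\frac{G_t-H\rho}{H\sqrt T}\right).
\end{equation}
Let $V_t^\pi=V^\pi(r_t)$ for a policy $\pi$, and let $V_t^\bot=H/2$. The \emph{planning regret} is
\[
R_T=\E\sum_{t\text{ active}}\Big(\max_{\pi\in\Pi_t\cup\{\bot\}}V_t^\pi-V_t^{\pi_t}\Big).
\]
\begin{lemma}\label{l:dual}
For any way of choosing the $\pi_t$, we have $\E[\regret]\le2\rho^{-1}(R_T+H\sqrt T)$.
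\end{lemma}

\subsection{Delayed Projection Estimators}\label{sec:est}

Fix a row $x$ and a power of two $k\le S$. At its $i$th visit, the row holds an estimate $\widetilde P_i$ of $P_x$. It then receives a \emph{query} $v_i\in[0,H]^{\cS}$, which may depend on $\widetilde P_i$, and afterwards it receives the sample $y_{x,i}$.

For $i\le k$ the estimate is uniform. For each $n\in\{k,2k,4k,\ldots\}$, visits $n+1,\ldots,2n$ form a \emph{phase}, which is cut into $k$ blocks of length $\ell=n/k$. Let $\widehat P$ be the empirical distribution of the first $n$ samples, and put
\[
\omega(s)=\widehat P(s)+\frac{\iota}{n},\qquad
\|z\|_\omega^2=\sum_s\frac{z(s)^2}{\omega(s)},\qquad
\sigma(v)^2=\min_{c\in\mathbb R}\sum_s\omega(s)(v(s)-c)^2 .
\]
Let $\widehat P^{j}$ be the empirical distribution of block $j$. Let $\mathcal Q_j$ be the set of distributions $Q$ such that
\begin{equation}\label{test}
|\ip{Q-\widehat P^{j+1}}{v_i}|\le3\sigma(v_i)\sqrt{\iota/\ell}+H\iota/\ell\qquad\text{for all $i$ in block $j$.}
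\end{equation}
This polytope contains $\widehat P^{j+1}$. The estimate used during block $j$ is $Q_j$, where $Q_1=Q_2=\widehat P$ and $Q_{j+2}$ is the $\|\cdot\|_\omega$-projection of $Q_j$ onto $\mathcal Q_j$. Thus the queries of one block are tested on the next block and correct the estimate for the block after that. Charging each correction to a decreasing distance from the truth is the idea behind private multiplicative weights \citep{hardt2010}.

Call the phase \emph{regular} if $|\widehat P(s)-P_x(s)|\le\sqrt{2P_x(s)\iota/n}+\iota/n$ for all $s$. The first $k$ visits count as regular. In a regular phase, the \emph{excess} $\mu_i(v)$ of a vector $v\in[0,H]^{\cS}$ is the least $\mu\ge0$ such that
\begin{equation}\label{excess}
|\ip{\widetilde P_i-P_x}{v}|\le\sd_x(v)\Big(11\sqrt{k\iota/i}+\mu\Big)+40HS\iota/i .
\end{equation}
In an irregular phase we set $\mu_i\equiv0$.

\begin{lemma}\label{l:est}
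With probability at least $1-1/T$, every phase with $n<T$ of every row is regular. The excess is always finite, and it vanishes identically if $k>S/2$. For every row and any adaptive choice of queries, $\E\sum_i\mu_i(v_i)^2\le55S\iota^2/k$, where the sum is over the visits to the row.
\end{lemma}

Ignoring logarithms and the scale of the queries, the average squared error after $n$ samples is of order $(k+S/k)/n$. The choice $k\approx\sqrt S$ gives $\sqrt S/n$. This lies between the rate $1/n$ for a fixed query and the rate $S/n$ for all queries at once.

\subsection{Optimistic Values}

In episode $t$, let $\widetilde P_x$ and $\mu_x$ be the estimate and the excess for visit number $N_t(x)+1$ to row $x$. For a parameter $0<\theta\le1/(4H)$, define the bonus $b(x)=(31k/\theta+40HS)\iota/(N_t(x)+1)$. A bonus of this form is due to \citet{leeoh2025}. For a policy $\pi$, let $U^\pi_{H+1}=0$ and
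\begin{equation}\label{U}
U_h^\pi(s)=\min\big\{H-h+1,\ r_t(x)+b(x)+\ip{\widetilde P_x}{U_{h+1}^\pi}\big\},\qquad x=(s,\pi(s,h),h).
\end{equation}
Set $U^\pi=\ip{p}{U_1^\pi}$ and $U^\bot=H/2$. For the analysis, we put
\[
B_\pi=\sum_xq^{P,\pi}(x)\,b(x),\qquad e_\pi^2=\sum_{x=(s,a,h)}q^{P,\pi}(x)\,\mu_x(U^\pi_{h+1})^2,\qquad B_\bot=e_\bot=0 .
\]
\begin{lemma}\label{l:value}
If every row is in a regular phase, then for every option $\pi$,
\[
-36\theta H^2-6He_\pi\ \le\ U^\pi-V_t^\pi\ \le\ 2B_\pi+36\theta H^2+6He_\pi .
\]
\end{lemma}

\section{ONLINE DUAL METHOD}

Algorithm~\ref{alg} combines the price update with one of two rules for choosing a policy. Option~I applies the inverse gap weighting of \citet{abe1999} and \citet{foster2020} to the optimistic values. Option~II is posterior sampling \citep{osband2013}. For menus of size at most $J$, Option~I takes $k$ to be the largest power of two not exceeding $\sqrt{S\min\{J,S\}}$, and
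\[
\theta=\min\left\{\frac1{4H},\ \iota\sqrt{\frac{kSA}{HT}}\right\},\qquad\Gamma=\frac1\iota\sqrt{\frac{JkT}{H^3S^2A}} .
\]

\begin{algorithm}[h]
\caption{Online Dual Method for Reactive Requests}\label{alg}
\begin{algorithmic}
\FOR{$t=1,\ldots,T$, while the remaining budget is at least $H$}
\STATE {\bfseries (1. Pricing)} Observe $\gamma_t$ and form $r_t$ as in \eqref{dual}.
\STATE {\bfseries (2. Policy choice, Option I)} Let $\widehat\pi$ maximize $U^\pi$ over $\Pi_t\cup\{\bot\}$. If $J\ge S$, take $\pi_t=\widehat\pi$. Otherwise draw $\pi_t\sim\phi_t$, where $\phi_t(\pi)=1/(J+1+\Gamma(U^{\widehat\pi}-U^\pi))$ for $\pi\ne\widehat\pi$ and $\widehat\pi$ receives the remaining mass.
\STATE {\bfseries (2. Policy choice, Option II)} Draw $P'$ from the posterior. Let $\pi_t$ be the policy given by backward induction for $(P',r_t)$, or $\bot$ if its value under $P'$ is below $H/2$.
\STATE {\bfseries (3. Execution)} Run $\pi_t$. Under Option I, give the row visited at step $h$ the query $U_{h+1}^{\pi_t}$ and the observed next state. Under Option II, update the posterior.
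\STATE {\bfseries (4. Dual update)} Compute $\lambda_{t+1}$ as in \eqref{dual}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

All constants in the following theorems are absolute. The lower bounds assume, for a suitable absolute constant $S_0$, that
\begin{equation}\label{range}
S\ge S_0,\qquad A\ge2,\qquad H\ge3\log_2S,\qquad T\ge S^5AH^3 .
\end{equation}

\begin{theorem}\label{t1}
For every kernel and all reactive requests with menus of size at most $J$, Algorithm~\ref{alg} with Option~I satisfies
\[
\E[\regret]=O\Big(\rho^{-1}\big(H^{3/2}S^{3/4}\min\{J,S\}^{1/4}\sqrt{AT}\,\iota+H^2S^2A\,\iota^2\big)\Big).
\]
\end{theorem}

\begin{theorem}\label{t2}
Assume \eqref{range} and $J\ge2$. There are a prior with independent rows and a reactive request process with $g\equiv0$ and menus of size at most $J$ for which every algorithm has
\[
\E[\regret]=\Omega\big(H^{3/2}S^{3/4}\min\{J,S\}^{1/4}\sqrt{AT}\big).
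\]
The bound remains valid if these menus are replaced by full menus.
\end{theorem}

In particular, with full menus the order $H^{3/2}S\sqrt{AT}$ cannot be improved for requests that may depend on $P$, even when the rows are independent. The next two theorems show that this dependence is worth a factor $S^{1/4}$.

\begin{theorem}\label{t3}
For every prior with independent rows and all uninformed requests with full menus, Algorithm~\ref{alg} with Option~II satisfies
\[
\E[\regret]=O\big(\rho^{-1}H^2S^{3/4}\sqrt{AT}\,\iota\big).
\]
\end{theorem}

\begin{theorem}\label{t4}
Assume \eqref{range}. There are a prior with independent rows and a deterministic rule mapping histories to requests with $g\equiv0$ such that every algorithm, even one that knows both, has
\[
\E[\regret]=\Omega\big(H^{3/2}S^{3/4}\sqrt{AT}\big).
\]
This holds both for full menus and for menus of size at most two.
\end{theorem}

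Both lower bounds are averages over a prior, so for each algorithm they also hold at some fixed kernel.

\section{REGRET ANALYSIS}\label{sec:analysis}

\subsection{Regret with Bounded Menus}

\begin{proof}[\bf Proof of Theorem~\ref{t1}]
Consider an active episode in which every row is in a regular phase, and let $\pi^*$ maximize $V_t^\pi$. We write $\E_\phi$ for the average over $\pi\sim\phi_t$. Lemma~\ref{l:value} gives
\[
V_t^{\pi^*}-\E_\phi V_t^\pi\le\underbrace{U^{\pi^*}-U^{\widehat\pi}+6He_{\pi^*}}_{\text{(I)}}+\underbrace{\E_\phi[U^{\widehat\pi}-U^\pi]}_{\text{(II)}}+\underbrace{6H\E_\phi e_\pi}_{\text{(III)}}+2\E_\phi B_\pi+72\theta H^2 .
\]
Suppose first that $J<S$. Every option, including $\widehat\pi$, satisfies $1/\phi_t(\pi)\le J+1+\Gamma(U^{\widehat\pi}-U^\pi)$. By the AM--GM inequality,
\[
6He_{\pi^*}\le\frac1{\Gamma\phi_t(\pi^*)}+9\Gamma H^2\phi_t(\pi^*)e_{\pi^*}^2,\qquad\text{so}\qquad\text{(I)}\le\frac{J+1}\Gamma+9\Gamma H^2\E_\phi e_\pi^2 .
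\]
Moreover, (II) $\le J/\Gamma$ and (III) $\le1/\Gamma+9\Gamma H^2\E_\phi e_\pi^2$.

Summed over episodes, the expectations of $B_{\pi_t}$ and $e_{\pi_t}^2$ are expected sums over the visits actually made. By Lemma~\ref{l:est},
\[
\E\sum_tB_{\pi_t}\le SAH(31k/\theta+40HS)\iota^2,\qquad\E\sum_te_{\pi_t}^2\le55S^2AH\iota^2/k .
\]
Episodes with an irregular row contribute at most $H$ in expectation. Therefore
\[
R_T=O\left(\theta H^2T+\frac{SAHk\iota^2}{\theta}+\frac{JT}{\Gamma}+\frac{\Gamma H^3S^2A\iota^2}{k}+H^2S^2A\iota^2\right)
=O\left(\iota\sqrt{H^3SAT\Big(k+\frac{JS}k\Big)}+H^2S^2A\iota^2\right),
\]
and $k+JS/k=O(\sqrt{JS})$.

If $J\ge S$, then $k>S/2$ and all excesses vanish. Terms (I)--(III) are then nonpositive, and the same bound holds without the term $JS/k$. In both cases Lemma~\ref{l:dual} completes the proof.
\end{proof}

\subsection{Regret with Uninformed Requests}

With full menus, a request lets the decision-maker choose among up to $SA$ rows at each step. The difficult case is that each of them has a small posterior probability of being much better than it looks. These deviations matter only through one value function, which all rows of the step share. The next lemma shows that deviations of independent rows cannot line up with one function.

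Let $\nu_{x,n}$ be the posterior of $P_x$ given $y_{x,1},\ldots,y_{x,n}$, and let $\bar P_{x,n}$ be its mean. Put $M=\lceil\sqrt S\rceil$ and
\[
\kappa_{x,n}=\E\big[\|\bar P_{x,n+\lfloor n/M\rfloor}-\bar P_{x,n}\|_2^2\ \big|\ y_{x,1},\ldots,y_{x,n}\big].
\]
\begin{lemma}\label{l:dec}
Assume independent priors, and let $x$ range over the rows of one step. Let $N_x\in\{0,\ldots,T-1\}$ be random counts, and let $w_x$ be random functions from distributions on $\cS$ to $[0,1]$. Both may depend arbitrarily on the stacks. Put
\[
q_x=\int w_x\,d\nu_{x,N_x},\qquad u_x=\int w_x(Q)\,(Q-\bar P_{x,N_x})\,\nu_{x,N_x}(dQ).
\]
If $\sum_xq_x\le1$ surely, then
\[
\E\Big\|\sum_xu_x\Big\|_1=O\left(S^{1/4}\sqrt{\iota\,\E\sum_x\frac{q_x}{N_x^+}}+\sqrt{S\,\E\sum_xq_x\kappa_{x,N_x}}+\frac1T\right).
\]
\end{lemma}
\begin{lemma}\label{l:kappa}
For every row, $\sum_{n<T}\E\kappa_{x,n}\le\iota/M$.
\end{lemma}
Both lemmas are proved in Appendix~\ref{app:ps}.

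\begin{proof}[\bf Proof of Theorem~\ref{t3}]
Condition on the history up to and including $\gamma_t$. The requests are uninformed, so the likelihood is a product over the observed transitions. The rows are thus independent with laws $\nu_{x,N_t(x)}$. Write $\bar P$ for their mean.

The sample $P'$ has the same law as $P$, so the optimal values under $P'$ and $P$ have the same mean. Also, $P$ is independent of $\pi_t$, and $q^{P,\pi}$ is multilinear in the rows. Hence $\E[q^{P,\pi_t}\mid\pi_t]=q^{\bar P,\pi_t}$, where we set $q^{\bar P,\bot}=0$. The expected planning regret of the episode is therefore the expectation of
\[
\ip{r_t}{q^{P',\pi_t}-q^{\bar P,\pi_t}}=\sum_{x=(s,a,h)}q^{\bar P,\pi_t}(x)\,\ip{P'_x-\bar P_x}{V'_{h+1}} .
\]
Here $V'_{h+1}\in[0,H]^{\cS}$ is the optimal value function for $(P',r_t)$, and the identity follows by unrolling the Bellman equations. This function depends only on the rows of $P'$ after step $h$.

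Fix $h$ and condition further on those later rows. For a row $x$ of step $h$, let $w_x(Q)$ be the conditional expectation of $q^{\bar P,\pi_t}(x)$ given $P'_x=Q$. In an inactive episode, let $w_x=0$. With $N_x=N_t(x)$, the conditional expectation of the step-$h$ terms is $\ip{\sum_xu_x}{V'_{h+1}}\le H\|\sum_xu_x\|_1$. We have $\sum_xq_x\le1$, and the mean of $q_x$ given the history is the probability that episode $t$ visits $x$. Summing over episodes and using Lemma~\ref{l:kappa}, we obtain
\[
\sum_t\E\sum_x\frac{q_x}{N_x^+}\le SA\sum_{n<T}\frac1{n^+}\le SA\iota,\qquad\sum_t\E\sum_xq_x\kappa_{x,N_x}\le\frac{SA\iota}{M}.
\]
By Lemma~\ref{l:dec} and the Cauchy--Schwarz inequality, step $h$ contributes $O(HS^{1/4}\sqrt{SAT}\,\iota)$ to $R_T$. We sum over $h$ and apply Lemma~\ref{l:dual}.
\end{proof}

\subsection{Regret Lower Bounds}

Theorem~\ref{t4} rests on a prior for a single row. It hides order $\sqrt S$ codewords in mutually orthogonal subspaces, each carrying order $\sqrt S$ bits. The codewords become decodable at different sample sizes. Around each of these moments the posterior is split on whether the leading candidate is correct, and anyone who sees the samples can ask about that candidate.

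\begin{lemma}\label{l:prior}
There is an absolute constant $c_0>0$ with the following property. Let $q\ge2^{12}$ be a power of two, let $\ell\ge q^6$ be an integer, and put $n=400q\ell$ and $\delta=\ell^{-1/2}$. There are a prior on distributions $Q$ over a set $\Omega$ of size $q^2$, and a rule that sees the first $t<n$ i.i.d.\ samples from $Q$ and may declare $t$ \emph{critical}, such that:
\begin{enumerate}
\item[(a)] At a critical $t$, the rule names a function $c:\Omega\to\{\pm1\}$ with $\sum_sc(s)=0$. The events $\{\ip Qc\ge0.9\delta\}$ and $\{\ip Qc\le0.6\delta\}$ each have posterior probability at least $c_0$, and $|\ip{Q'}c|\le1.1\delta$ for every $Q'$ in the support of the prior.
\item[(b)] The expected number of critical $t\in\{0,\ldots,n-1\}$ is at least $c_0n$.
\end{enumerate}
\end{lemma}

The ambiguity $\delta$ is of order $|\Omega|^{1/4}/\sqrt n$, which matches the accuracy of the estimator in Section~\ref{sec:est}. For Theorem~\ref{t2}, the requests use their knowledge of $P$ to point toward the estimation error of one row, without revealing which of $J$ rows it is. The proofs are in Appendix~\ref{app:lb}.

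\begin{thebibliography}{99}\small
\bibitem[Abe and Long(1999)]{abe1999} N.~Abe and P.~M. Long. Associative reinforcement learning using linear probabilistic concepts. \emph{ICML}, 1999.
\bibitem[Auer et~al.(2002)]{auer2002} P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 32(1), 2002.
\bibitem[Azar et~al.(2017)]{azar2017} M.~G. Azar, I.~Osband, and R.~Munos. Minimax regret bounds for reinforcement learning. \emph{ICML}, 2017.
\bibitem[Balseiro and Gur(2019)]{gur2019} S.~R. Balseiro and Y.~Gur. Learning in repeated auctions with budgets: Regret minimization and equilibrium. \emph{Management Science}, 65(9), 2019.
\bibitem[Balseiro et~al.(2023)]{balseiro2023} S.~R. Balseiro, H.~Lu, and V.~Mirrokni. The best of many worlds: Dual mirror descent for online allocation problems. \emph{Operations Research}, 71(1), 2023.
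\bibitem[Boucheron et~al.(2013)]{blm} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem[Brantley et~al.(2020)]{brantley2020} K.~Brantley, M.~Dud\'ik, T.~Lykouris, S.~Miryoosefi, M.~Simchowitz, A.~Slivkins, and W.~Sun. Constrained episodic reinforcement learning in concave-convex and knapsack settings. \emph{NeurIPS}, 2020.
\bibitem[Domingues et~al.(2021)]{domingues2021} O.~D. Domingues, P.~M\'enard, E.~Kaufmann, and M.~Valko. Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. \emph{ALT}, 2021.
\bibitem[Dwork et~al.(2015)]{dwork2015} C.~Dwork, V.~Feldman, M.~Hardt, T.~Pitassi, O.~Reingold, and A.~Roth. Preserving statistical validity in adaptive data analysis. \emph{STOC}, 2015.
\bibitem[Elder(2016)]{elder2016} S.~Elder. Challenges in Bayesian adaptive data analysis. arXiv:1604.02492, 2016.
\bibitem[Foster and Rakhlin(2020)]{foster2020} D.~J. Foster and A.~Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. \emph{ICML}, 2020.
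\bibitem[Hardt and Rothblum(2010)]{hardt2010} M.~Hardt and G.~N. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. \emph{FOCS}, 2010.
\bibitem[Hardt and Ullman(2014)]{hardt2014} M.~Hardt and J.~Ullman. Preventing false discovery in interactive data analysis is hard. \emph{FOCS}, 2014.
\bibitem[Jin et~al.(2020)]{jin2020} C.~Jin, A.~Krishnamurthy, M.~Simchowitz, and T.~Yu. Reward-free exploration for reinforcement learning. \emph{ICML}, 2020.
\bibitem[Lee et~al.(2023)]{lee2023} D.~Lee, W.~Overman, and D.~Lee. Online resource allocation in episodic Markov decision processes. arXiv:2305.10744, 2023.
\bibitem[Lee and Oh(2025)]{leeoh2025} H.~Lee and M.~Oh. Minimax optimal reinforcement learning with quasi-optimism. \emph{ICLR}, 2025.
\bibitem[Li and Tsuchiya(2026)]{li2026} M.~Li and T.~Tsuchiya. Minimax optimal regret bound for adversarial MDPs with unknown transitions. arXiv:2611.36511, 2026.
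\bibitem[Liu et~al.(2026)]{liu2026} C.~Liu, Y.~Li, and L.~F. Yang. Near-optimal sample complexity for online constrained MDPs. arXiv:2602.15076, 2026.
\bibitem[Osband et~al.(2013)]{osband2013} I.~Osband, D.~Russo, and B.~Van Roy. (More) efficient reinforcement learning via posterior sampling. \emph{NeurIPS}, 2013.
\bibitem[Osband and Van Roy(2017)]{osband2017} I.~Osband and B.~Van Roy. Why is posterior sampling better than optimism for reinforcement learning? \emph{ICML}, 2017.
\bibitem[Pisier(1981)]{pisier1981} G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, 1981.
\bibitem[Wu et~al.(2021)]{wu2021} J.~Wu, V.~Braverman, and L.~F. Yang. Accommodating picky customers: Regret bound and exploration complexity for multi-objective reinforcement learning. \emph{NeurIPS}, 2021.
\bibitem[Zhang(2026)]{zhang2026} M.~Zhang. B$^2$OMD: Near-optimal regret guarantee for adversarial MDPs with unknown transitions and bandit feedback. arXiv:2611.38473, 2026.
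\bibitem[Zhang et~al.(2020)]{zhang2020} X.~Zhang, Y.~Ma, and A.~Singla. Task-agnostic exploration in reinforcement learning. \emph{NeurIPS}, 2020.
\bibitem[Zhang et~al.(2024)]{zhang2024} Z.~Zhang, Y.~Chen, J.~D. Lee, and S.~S. Du. Settling the sample complexity of online reinforcement learning. \emph{COLT}, 2024.
\end{thebibliography}

\appendix

\section{MISSING PROOFS FOR SECTION \ref{sec:form}}\label{app:form}

\begin{proof}[\bf Proof of Lemma~\ref{l:dual}]
Let $\tau$ be the number of active episodes, and let $\eta=1/(H\sqrt T)$. For $\lambda\in[0,1]$, the update gives
\[
(\lambda_{t+1}-\lambda)^2\le(\lambda_t-\lambda)^2-2\eta(\lambda-\lambda_t)(G_t-H\rho)+\eta^2H^2 .
\]
Summing yields $\sum_{t\le\tau}(\lambda-\lambda_t)(G_t-H\rho)\le H\sqrt T$. If $\tau=T$, take $\lambda=0$. Otherwise $\sum_{t\le\tau}G_t>TH\rho-H$, and we take $\lambda=1$. In both cases,
\[
\sum_{t\le\tau}\lambda_t(G_t-H\rho)\ge(T-\tau)H\rho-2H\sqrt T .
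\]
For every option $\pi$, we have $2V_t^\pi-H=\rho V^\pi(f_t)-\lambda_tV^\pi(g_t)$. Condition on $P$, the seed and the past, which determine $\lambda_t$, $\cD_t$ and whether $t$ is active. Then $2\max_\pi V_t^\pi-H$ has mean at least $\rho\LP(\cD_t)-\lambda_tH\rho$, and $2V_t^{\pi_t}-H$ has the same mean as $\rho F_t-\lambda_tG_t$. Since $\LP(\cD_t)\le H$,
\[
2R_T\ge\E\sum_{t\le\tau}\big[\rho(\LP(\cD_t)-F_t)+\lambda_t(G_t-H\rho)\big]\ge\rho\,\E[\regret]-2H\sqrt T .\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{l:est}]
By Bernstein's inequality, some phase is irregular with probability at most $2S^2AHTe^{-\iota}\le1/T$.

Fix a row and write $P$ for $P_x$. For the analysis, give visits that never occur the query $0$ and their stack entries. Let block $k+1$ of a phase consist of the next $\ell$ stack entries. The query $v_i$ is independent of $y_{x,i},y_{x,i+1},\ldots$, so Bernstein's inequality applies to it on the following block. Hence, with probability at least $1-2Te^{-\iota}$, every $i\le T$ in a block $j$ satisfies
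\begin{equation}\label{fresh}
|\ip{\widehat P^{j+1}-P}{v_i}|\le\sd_x(v_i)\sqrt{2\iota/\ell}+H\iota/\ell .
\end{equation}

\emph{Regular phases.} From $\sqrt{2P(s)\iota/n}\le P(s)/2+\iota/n$ we get $P(s)\le4\omega(s)$ and $\omega(s)\le\frac32P(s)+3\iota/n$. It follows that $(\widehat P(s)-P(s))^2\le18\,\omega(s)\iota/n$. Consequently, for $v\in[0,H]^{\cS}$,
\begin{equation}\label{comp}
\|\widehat P-P\|_\omega^2\le\frac{18S\iota}n,\qquad
\frac{\sd_x(v)}2\le\sigma(v)\le\sqrt{\tfrac32}\,\sd_x(v)+H\sqrt{\frac{3S\iota}n}.
\end{equation}
Also, $|\ip zv|\le\|z\|_\omega\sigma(v)$ whenever $\sum_sz(s)=0$.

Under \eqref{fresh} and \eqref{comp} we have $P\in\mathcal Q_j$. With $d_j=\|Q_{j+2}-Q_j\|_\omega$, the projection property gives
\[
\|Q_{j+2}-P\|_\omega^2\le\|Q_j-P\|_\omega^2-d_j^2 .
\]
Thus $\|Q_j-P\|_\omega^2$ and $d_j^2$ are at most $18S\iota/n$. Summing over even and odd $j$ separately gives $\sum_jd_j^2\le36S\iota/n$.

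For $i$ in block $j$, both $Q_{j+2}$ and $P$ satisfy \eqref{test}. Using $k\le S$ and $n\ge i/2$, we obtain
\[
|\ip{Q_j-P}{v_i}|\le\sigma(v_i)\Big(6\sqrt{k\iota/n}+d_j\Big)+\frac{2Hk\iota}n
\le\sd_x(v_i)\Big(11\sqrt{k\iota/i}+\sqrt{\tfrac32}\,d_j\Big)+\frac{40HS\iota}i .
\]
So $\mu_i(v_i)^2\le\frac32d_j^2$, and the phase contributes at most $\frac32\ell\cdot36S\iota/n=54S\iota/k$. There are at most $\iota$ phases.

\emph{Uniform bound.} If $\|\widetilde P_i-P\|_\omega^2\le18S\iota/n$ in a regular phase, then \eqref{comp} gives, for every $v\in[0,H]^{\cS}$,
\begin{equation}\label{unif}
|\ip{\widetilde P_i-P}{v}|\le\sd_x(v)\sqrt{27S\iota/n}+8HS\iota/n .
\end{equation}
This norm bound holds under \eqref{fresh}, but it could fail otherwise. We therefore extend the word \emph{regular} to require it of the current estimate as well. This is the meaning of the word in the statements of Lemmas~\ref{l:est} and~\ref{l:value}, in the definition of the excess, and in the proof of Theorem~\ref{t1}. The extra requirement is determined before the visit, and the algorithm does not use it. With it, the probability that anything is irregular is at most $(2S^2AHT+2SAHT)e^{-\iota}\le1/T$, so the first claim stands. On the event \eqref{fresh} the two meanings agree.

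If $k>S/2$, then $\sqrt{27S\iota/n}\le11\sqrt{k\iota/i}$, so \eqref{unif} shows that the excess vanishes. In general the excess is zero when $i\le40S\iota$, because the left side of \eqref{excess} is at most $H$. This covers $i\le k$. For larger $i$, \eqref{unif} gives $\mu_i(v)^2\le54S\iota/i\le2$. The failure of \eqref{fresh} thus adds at most $2T\cdot2Te^{-\iota}\le1$ to the expected sum, which proves the last claim.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{l:value}]
The claim is trivial for $\bot$. Fix a policy $\pi$ and drop it from the notation. Expectations below are over its trajectory under $P$. For $x=(s,\pi(s,h),h)$, put
\[
\zeta_x=U_h(s)-r_t(x)-\ip{P_x}{U_{h+1}},\qquad z_x=\theta\sd_x(U_{h+1})^2+\sd_x(U_{h+1})\,\mu_x(U_{h+1}).
\]
By \eqref{excess} and the AM--GM inequality, $|\ip{\widetilde P_x-P_x}{U_{h+1}}|\le b(x)+z_x$. If the minimum in \eqref{U} equals $H-h+1$, then $\zeta_x\ge0$. In all cases, therefore, $-z_x\le\zeta_x\le2b(x)+z_x$.

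Let $W=\E\sum_h\sd_{x_h}(U_{h+1})^2$ and $Z=\theta W+e\sqrt W$. The Cauchy--Schwarz inequality gives $\E\sum_hz_{x_h}\le Z$. Since $U-V_t=\E\sum_h\zeta_{x_h}$, we have
\[
-Z\le U-V_t\le2B+Z .
\]
To bound $W$, we shift the index in the sum of second moments:
\[
W\le\E\sum_h\big[U_h(s_h)^2-\ip{P_{x_h}}{U_{h+1}}^2\big]\le2H\,\E\sum_h\big(r_t(x_h)+\zeta_{x_h}\big)_+\le2H(H+Z).
\]
The last step uses $(r_t(x)+\zeta_x)_+\le r_t(x)+\zeta_x+z_x$ and $\E\sum_h(r_t(x_h)+\zeta_{x_h})=U\le H$. As $\theta\le1/(4H)$, we get $W\le4H^2+4He\sqrt W$, and so $\sqrt W\le2H+4He$. If $e\le1$, then $Z\le36\theta H^2+6He$. If $e>1$, the claim follows from $|U-V_t|\le H$.
\end{proof}

\section{ANALYSIS OF POSTERIOR SAMPLING}\label{app:ps}

\begin{lemma}\label{l:post}
Let $Q$ be drawn from any prior, and let $\bar Q$ be its posterior mean after $n\ge0$ i.i.d.\ samples. For every fixed $v\in[-1,1]^{\cS}$ and $a>0$,
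\[
\PP\big(\ip{Q-\bar Q}v>a\big)\le e^{-n^+a^2/8},\qquad\E\|Q-\bar Q\|_2^2\le\frac1{n^+},\qquad\PP\Big(\|Q-\bar Q\|_2^2>\frac{24\iota}{n^+}\Big)\le e^{-2\iota}.
\]
\end{lemma}
\begin{proof}
For $n=0$, use Hoeffding's lemma, $\E\|Q\|_2^2\le1$ and $\|Q-\bar Q\|_2^2\le2$. For $n\ge1$, let $X$ be $Q$ minus the empirical distribution. Then $Q-\bar Q=X-\E[X\mid\text{samples}]$, and $\E\|X\|_2^2\le1/n$. This proves the second bound.

Conditionally on $Q$, Lemma~\ref{l:conc}(b) gives
\[
\E e^{\lambda\ip Xv}\le e^{\lambda^2/(2n)}\quad(\lambda\in\mathbb R),\qquad\E e^{\lambda\|X\|_2}\le e^{\lambda/\sqrt n+\lambda^2/(4n)}\quad(\lambda\ge0).
\]
The Cauchy--Schwarz and Jensen inequalities turn these into $\E e^{\lambda\ip{Q-\bar Q}v}\le e^{2\lambda^2/n}$ and $\E e^{\lambda\|Q-\bar Q\|_2}\le e^{2\lambda/\sqrt n+\lambda^2/n}$. Chernoff's bound gives the other two claims, since $(2+\sqrt{8\iota})^2\le24\iota$.
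\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{l:kappa}]
Let $m_j=\E\|P_x-\bar P_{x,j}\|_2^2$, which is nonincreasing in $j$. By orthogonality of martingale increments, $\E\kappa_{x,n}=m_n-m_{n+\lfloor n/M\rfloor}$. Each $j$ satisfies $n\le j<n+\lfloor n/M\rfloor$ for at most $j/M$ values of $n$. Hence
\[
\sum_{n<T}\E\kappa_{x,n}\le\frac1M\sum_{j=1}^{2T}j\,(m_j-m_{j+1})\le\frac1M\sum_{j=1}^{2T}m_j\le\frac\iota M .\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{l:dec}]
Put $\alpha=\E\sum_xq_x/N_x^+$ and $\beta=\E\sum_xq_x\kappa_{x,N_x}$. Let $I$ be a uniformly random subset of the rows, independent of everything else. Write $u_I=\sum_{x\in I}u_x$, and define $u_{I^c}$ likewise.

We approximate $u_I$ by Maurey's sampling method \citep{pisier1981}. A single draw selects a pair $(x,Q)$ with $x\in I$ from the sub-probability measure $w_x(Q)\nu_{x,N_x}(dQ)$ and returns $Q-\bar P_{x,N_x}$. With the remaining probability it returns $0$. Let $\widehat u$ be the average of $M$ conditionally independent draws, and let $v=\sign(\widehat u)$. Then $\|u_I\|_1\le\ip{u_I}v+2\|\widehat u-u_I\|_1$, and so
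\begin{equation}\label{split}
\Big\|\sum_xu_x\Big\|_1\le2\|u_I\|_1+\|u_I-u_{I^c}\|_1\le3\underbrace{\|u_I-u_{I^c}\|_1}_{\text{Term 1}}+4\underbrace{\|\widehat u-u_I\|_1}_{\text{Term 2}}+2\underbrace{\ip{u_{I^c}}v}_{\text{Term 3}} .
\end{equation}

\emph{Term 1.} Fix the stacks, the counts and the functions $w_x$. For a row $x$, draw $Q\sim\nu_{x,N_x}$ and then $\ell=\lfloor N_x/M\rfloor$ new samples from $Q$. Let $\bar Q$ be the resulting posterior mean, with $\nu_{x,N_x}$ as the prior. Taking expectations over this auxiliary experiment only, write $u_x=u_x'+u_x''$ with
\[
u_x'=\E[w_x(Q)(Q-\bar Q)],\qquad u_x''=\E[w_x(Q)(\bar Q-\bar P_{x,N_x})].
\]
Apply Lemma~\ref{l:post} to the vector $\sign(u_x')$, which is fixed in this experiment. Since $\ell^+\ge N_x^+/(2M)$, we get
\[
\|u_x'\|_1\le4q_x\sqrt{M\iota/N_x^+}+2e^{-\iota}.
\]
Since $w_x^2\le w_x$, the Cauchy--Schwarz inequality gives $\|u_x''\|_2^2\le q_x\kappa_{x,N_x}$.

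Term 1 is the norm of a sum of the $u_x$ with independent random signs. The signed sum of the $u_x''$ has mean squared Euclidean norm $\sum_x\|u_x''\|_2^2$. Using $\|\cdot\|_1\le\sqrt S\|\cdot\|_2$ and $\sum_xq_x\le1$, we obtain
\[
\E[\text{Term 1}]\le4\sqrt{M\iota\alpha}+\sqrt{S\beta}+1/T .
\]

\emph{Term 2.} Since $w_x\le1$,
\[
\int w_x\|Q-\bar P_{x,N_x}\|_2^2\,d\nu_{x,N_x}\le\frac{24\iota q_x}{N_x^+}+2\sum_{n<T}\nu_{x,n}\Big\{Q:\|Q-\bar P_{x,n}\|_2^2>\frac{24\iota}{n^+}\Big\}.
\]
By Lemma~\ref{l:post}, each term of the last sum has expectation at most $e^{-2\iota}$. The draws are conditionally independent with mean $u_I$. Hence $\E\|\widehat u-u_I\|_2^2\le(24\iota\alpha+2SATe^{-2\iota})/M$, and
\[
\E[\text{Term 2}]\le\sqrt{24S\iota\alpha/M}+1/T .
\]

\emph{Term 3.} Let $a_n=\sqrt{8(M+2)\iota/n^+}$. For a row $x$ and a vector $v'\in[-1,1]^{\cS}$, define
\[
\psi_x(v')=\sum_{n<T}\nu_{x,n}\big\{Q:\ip{Q-\bar P_{x,n}}{v'}>a_n\big\}.
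\]
Then Term 3 is at most $\sum_xq_xa_{N_x}+2\sum_{x\notin I}\psi_x(v)$. The function $\psi_x$ depends only on the stack of $x$. For fixed $v'$, Lemma~\ref{l:post} gives $\E\psi_x(v')\le Te^{-(M+2)\iota}$.

The vector $v$ is not independent of that stack, because the weights and counts may depend on all rows. However, conditionally on $I$, the stacks, the counts and the weights, the law of one draw is dominated by the measure
\[
\Lambda=(\text{unit mass at }0)+\sum_{x'\in I}\sum_{n<T}\big(\text{law of }Q-\bar P_{x',n}\text{ under }Q\sim\nu_{x',n}\big).
\]
This measure has mass at most $1+SAT\le e^\iota$, and it depends only on $I$ and on the stacks of the rows in $I$. Given $I$, it is therefore independent of $\psi_x$ for each $x\notin I$. Regarding $v$ as a function of the $M$ draws, we find
\[
\E[\psi_x(v)\mid I]\le\E\Big[\int\psi_x(v)\,d\Lambda^{\otimes M}\ \Big|\ I\Big]\le e^{M\iota}\,Te^{-(M+2)\iota}=Te^{-2\iota}.
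\]
Thus $\E[\text{Term 3}]\le\sqrt{8(M+2)\iota\alpha}+1/T$. Substituting the three bounds into \eqref{split} with $M=\lceil\sqrt S\rceil$ proves the lemma.
\end{proof}

\section{PROOFS OF THE LOWER BOUNDS}\label{app:lb}

\subsection{Proof of Lemma~\ref{l:prior}}

\emph{Codes.} Let $\Omega=\mathbb F_q^2$, and write $(c,c')$ for the mean of $cc'$ under the uniform distribution on $\Omega$. Consider the functions $\chi:\mathbb F_q\to\{\pm1\}$ with $\chi(y+1)=-\chi(y)$. They have mean zero and $q/2$ free signs. By Hoeffding's inequality, each has correlation above $1/2$ with at most a fraction $e^{-q/16}$ of them. A greedy choice therefore gives a family with pairwise correlations at most $1/2$ and with size between $e^{q/16}$ and $e^q$.

For $b\in\mathbb F_q$, let $\cC_b$ consist of the functions $(s_1,s_2)\mapsto\chi(s_1+bs_2)$ with $\chi$ in this family. For $b\ne b'$, the pair $(s_1+bs_2,s_1+b's_2)$ is uniform on $\mathbb F_q^2$. So $\cC_b$ is orthogonal to $\cC_{b'}$. Put
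\[
R=10^7,\qquad D=\lfloor q/300\rfloor,\qquad B=\lfloor D/4\rfloor,
\]
and let $b$ range over $B$ fixed elements of $\mathbb F_q$. We have $R^{D+1}<e^{q/16}$ and $B\ge q/2400$. As $\ell\ge q^6$, we also have $\delta B\le1/20$ and $n\delta^3B^2\le1$.

\emph{The prior.} Given codebooks $\cK_b\subseteq\cC_b$, draw $c_b^*$ uniformly from $\cK_b$, independently over $b$. Let $\Phi=\sum_bc_b^*$ and $Q(s)=e^{\delta\Phi(s)}/(q^2Z)$, where $Z$ is the normalizing constant. Under the uniform distribution, $\Phi$ has mean $0$ and second moment $B$, and $|\Phi|\le B$. Taylor expansion gives
\[
Z\ge1,\qquad|Z-1-\delta^2B/2|\le\delta^3B^2/4,\qquad|\ip Qc-\delta(c,c_b^*)|\le2\delta^2B\le\delta/10\quad\text{for }c\in\cC_b .
\]
In particular, $\ip Q{c_b^*}\ge0.9\delta$, while $\ip Qc\le0.6\delta$ for every other $c\in\cC_b$. In all cases $|\ip Qc|\le1.1\delta$.

\emph{Part (a).} For samples $y_1,y_2,\ldots$, let $L_t(c)=\exp(\delta\sum_{i\le t}c(y_i))$. The posterior after $t\le n$ samples is proportional to $Z^{-t}\prod_bL_t(c_b)$. The factor $Z^{-t}$ varies by a ratio of at most $e^{n\delta^3B^2/2}<2$. So every event has at least half the probability that it has under the product measure proportional to $\prod_bL_t(c_b)$.

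Declare $t$ critical if there are $b$ and $c\in\cK_b$ with
\begin{equation}\label{crit}
e^{-12}\le\sum_{c'\in\cK_b\setminus\{c\}}\frac{L_t(c')}{L_t(c)}\le e^{12},
\end{equation}
and name the first such $c$ in a fixed order. Then $\{c_b^*=c\}$ and its complement each have posterior probability at least $e^{-14}$. This proves (a) for any codebooks.

\emph{Part (b).} We choose the codebooks at random. Independently for each $b$, order $\cC_b$ uniformly at random as $c^0,c^1,\ldots$, and draw a \emph{level} $j_b$ uniformly from $[D]$. Let $\cK_b=\{c^0,\ldots,c^{R^{j_b}}\}$ and $c_b^*=c^0$. Given the unordered codebooks, the $c_b^*$ are independent and uniform, as required. The samples depend only on the $c_b^*$, so they are independent of the levels.

Fix $b$. For $j\le D+1$, define
\[
W_t^j=\sum_{i=1}^{R^j}\frac{L_t(c^i)}{L_t(c^0)},\qquad\tau_j=\min\{t:W_t^j\le1\}.
\]
These times are finite almost surely by the law of large numbers, and they are nondecreasing in $j$. One sample changes $W^j$ by a factor of at most $e^{2\delta}$, so $W^j_{\tau_j}\in[e^{-1},1]$. Call a level $j\le D$ \emph{good} if the following three events occur.
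\begin{enumerate}
\item[(i)] $W_t^j\in[e^{-12},e^{12}]$ for all $t\in[\tau_j,\tau_j+\ell]$.
\item[(ii)] $W^j_{\tau_{j+1}}<e^{-12}$.
\item[(iii)] $\tau_{j+1}\le n$.
\end{enumerate}

For (i), condition on the orderings. The ratio $W^j_{t+1}/W^j_t$ is an average of the terms $e^{\delta(c^i-c^0)(y_{t+1})}$, with weights determined by the past. By convexity, its reciprocal is at most the same average of $e^{-\delta(c^i-c^0)(y_{t+1})}$. Each of these terms has mean at most $1+2.2\delta^2+4\delta^2\le e^{7\delta^2}$. Hence $(W_t^j)^{\pm1}e^{-7\delta^2t}$ are both supermartingales. Since $\ell\delta^2=1$, Lemma~\ref{l:conc}(c) applied from time $\tau_j$ shows that (i) fails with probability at most $2e^{7-11}<0.04$.

For (ii), condition on the samples, on $c^0$ and on the set $\{c^1,\ldots,c^{R^{j+1}}\}$. These determine $\tau_{j+1}$. The first $R^j$ elements form a uniformly random subset containing a fraction $1/R$ of that set. Thus $\E W^j_{\tau_{j+1}}\le1/R$, and (ii) fails with probability at most $e^{12}/R<0.02$.

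For (iii), each $\ln(L_n(c^i)/L_n(c^0))$ with $i\ge1$ has mean at most $-0.3n\delta^2=-120q$. By Hoeffding's inequality, it exceeds $-40q$ with probability at most $e^{-2q}$. There are at most $e^q$ words, so $W_n^{j+1}<1$ except with probability $e^{-q}$.

Each level is therefore good with probability at least $0.9$. For a good level, (i) and (ii) force $\tau_{j+1}>\tau_j+\ell$. So the windows $[\tau_j,\tau_j+\ell)$ of the good levels of $b$ are disjoint and lie in $[0,n)$. Any interval of length $\ell$ meets at most two of them.

Now reveal the levels $j_b$ one at a time. With probability at least $0.9-2B/D\ge0.4$, the level $j_b$ is good and its window misses the windows of all earlier indices. In that case the window supplies $\ell$ new values of $t$ that satisfy \eqref{crit} with $c=c_b^*$. The expected number of critical values is thus at least $0.4B\ell\ge n/(2.4\cdot10^6)$. Some fixed choice of codebooks attains this average, which proves (b). \qed

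\subsection{A Common MDP}

Both lower bounds use the following layout, which combines those of \citet{domingues2021} and \citet{jin2020}. Let $H'=\lfloor H/3\rfloor$, and let $S'$ be the power of two in $(S/16,S/8]$. The states are an initial waiting state, a complete binary tree with $S'$ leaves, and a set $\Omega$ of at most $S/2$ absorbing outcomes. Any other states are unreachable.

From the waiting state, action $1$ enters the root and the other actions wait. At step $H'$, every action enters the root. Inside the tree, action $1$ moves left and the other actions move right. Each action at a leaf leads to a random outcome in $\Omega$. An \emph{arm} is a reachable row whose state is a leaf. There are $K=S'AH'=\Theta(SAH)$ arms, and every policy plays exactly one. Since $H\ge3\log_2S$, the last $H'$ steps are always spent in $\Omega$.

A request is specified by offsets $o_x\in[0,1]$ for the arms and by a function $v:\Omega\to[-1,1]$. The reward is $o_x$ at arm $x$, and it is $(1+v(s))/2$ at an outcome $s$ during each of the last $H'$ steps. It is zero elsewhere, and $g\equiv0$. The value of arm $x$ is
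\begin{equation}\label{arm}
o_x+\frac{H'}2+\frac{H'}2\ip{P_x}v .
\end{equation}
Offsets not mentioned below are zero. The menu is either full, or it has one policy for each arm with a positive offset. The proofs let the algorithm play any arm or reject, and they compare it only with arms that have a positive offset. They therefore cover both kinds of menu.

\subsection{Proof of Theorem~\ref{t4}}

Let $q$ be the largest power of two with $q^2\le S/2$, and let $\ell=\lfloor T/(800qK)\rfloor$. By \eqref{range}, we have $q\ge2^{12}$ and $\ell\ge\max\{q^6,16H^2\}$. With $n$ and $\delta$ as in Lemma~\ref{l:prior}, this gives $T/4\le Kn\le T/2$ and $H\delta\le1/4$.

One arm $x_0$ has the uniform distribution on $\Omega$. The other arms are drawn independently from the prior of Lemma~\ref{l:prior}. In each episode, the rule applies the first case below that is possible, breaking ties among arms in a fixed order.
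\begin{enumerate}
\item \emph{Question.} Some arm $x\ne x_0$ has a critical count $N_t(x)<n$, with named function $c$. Set $v=c$, $o_x=\frac12$ and $o_{x_0}=\frac12+\frac38H'\delta$.
\item \emph{Push.} Some arm $x\ne x_0$ has $N_t(x)<n$. Set $v=0$ and $o_x=1$.
\item \emph{Idle.} Set $v=0$ and $o_{x_0}=1$.
\end{enumerate}
The rule depends only on the history. Hence the posterior of each arm is its posterior given its own samples.

In a question, \eqref{arm} shows that $x$ is better than $x_0$ by $\frac{H'}2(\ip{P_x}c-0.75\delta)$. By Lemma~\ref{l:prior}(a), either choice loses at least $0.075H'\delta$ with posterior probability at least $c_0$. Any other choice is worse than $x_0$ by at least $1/4$. In a push, any choice other than $x$ loses at least $1$. Call an episode \emph{costly} if it is a question, or a push in which $x$ is not played. If $Y$ is the number of costly episodes, then $\E[\regret]\ge0.075c_0H'\delta\,\E Y$.

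Let $Y_0$ be the number of pairs $(x,t)$ with $x\ne x_0$ such that $t<n$ is critical for the stack of $x$. We claim that $Y\ge Y_0$. Suppose first that some arm $x\ne x_0$ ends with fewer than $n$ samples. Then no episode is idle, and at most $Kn$ pushes are obeyed. So $Y\ge T-Kn\ge Kn\ge Y_0$. Suppose instead that all these arms reach $n$ samples. For each critical pair $(x,t)$, the episode that reads $y_{x,t+1}$ starts with a critical count, so it is a question. Each episode plays at most one arm, so these episodes are distinct. This proves the claim.

By Lemma~\ref{l:prior}(b), $\E Y_0\ge c_0(K-1)n=\Omega(T)$. Finally, $\delta\ge\sqrt{800qK/T}$ and $q=\Theta(\sqrt S)$. Therefore
\[
\E[\regret]=\Omega\big(H\sqrt{qKT}\big)=\Omega\big(H^{3/2}S^{3/4}\sqrt{AT}\big).\tag*{\qed}
\]

\subsection{Proof of Theorem~\ref{t2}}

For $J<16$ the claim follows from Theorem~\ref{t4}, so assume $J\ge16$. Put
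\[
d=\lfloor S/4\rfloor,\quad J'=\min\{J,d\},\quad\alpha=\frac14\Big(\frac{J'}d\Big)^{1/4},\quad\varepsilon^2=\frac{2^{-10}dK}T,\quad L=\left\lfloor\frac{2^{-10}J'}{\alpha^2\varepsilon^2}\right\rfloor .
\]
By \eqref{range}, we have $J'\le K$, $H\varepsilon\le1/4$ and $L\ge1$. Let $\Omega=[d]\times\{\pm1\}$ and $P_x(j,y)=(1+\varepsilon y\xi_{x,j})/(2d)$, where the $\xi_{x,j}$ are independent uniform signs.

\emph{The requests.} Episodes are grouped into rounds of length $L$, the last of which may be shorter. Each round has a hidden arm. At the start of a round, let $\cG$ consist of the history and the hidden arms of all earlier rounds. We give $\cG$ to the algorithm, which can only help it. Put $m_{x,j}=\E[\xi_{x,j}\mid\cG]$.

Draw a uniformly random set $\cJ$ of $J'$ arms and a uniformly random hidden arm $x^*\in\cJ$. Then draw a \emph{hint} $w\in\{\pm1\}^d$ with independent coordinates and
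\[
\PP(w_j=\pm1\mid\xi,\cG,\cJ,x^*)=\tfrac12\big(1\pm\alpha(\xi_{x^*,j}-m_{x^*,j})\big).
\]
Throughout the round, use $v(j,y)=yw_j$ and $o_x=\frac12-\frac{H'\varepsilon}{2d}\ip{m_x}w$ for $x\in\cJ$. By \eqref{arm}, an arm $x\in\cJ$ has value
\[
\frac{1+H'}2+\frac{H'\varepsilon}2Y_x,\qquad\text{where}\quad Y_x=\frac1d\ip{\xi_x-m_x}w .
\]
Every other choice has value below $(1+H')/2$.

The likelihoods of the samples and of the hints factor over the pairs $(x,j)$. The signs are therefore independent given $\cG$, and also given $(\cG,\cJ,x^*,w)$. Given $(\cG,\cJ,x^*)$, the hint is uniform. So the hint carries no information about which arm of $\cJ$ is hidden.

\emph{The hidden arm is good.} Conditioning on $(x^*,w)$ moves the mean of $\xi_{x^*,j}$ by $\alpha w_j(1-m_{x^*,j}^2)$ and leaves the other arms unchanged. Let $\bar Y_x$ be the mean of $Y_x$ given $(\cG,\cJ,x^*,w)$. Then $\bar Y_{x^*}=\alpha(1-\|m_{x^*}\|_2^2/d)$, and $\bar Y_x=0$ for $x\ne x^*$.

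In the filtration that reveals each hidden arm at once, the posterior means are martingales starting at $0$. A sample moves one of them by at most $2\varepsilon$, and a hint moves $d$ of them by at most $\alpha$ each. There are at most $T/L$ earlier hints. As $x^*$ is uniform over the arms and independent of $\cG$,
\[
\E\frac{\|m_{x^*}\|_2^2}d\le\frac{4\varepsilon^2T+\alpha^2dT/L}{Kd}\le2^{-8}+\frac{2\alpha^4d}{J'}\le\frac14 .
\]
Hence $\E Y_{x^*}\ge3\alpha/4$.

\emph{The hidden arm is hard to find.} We use the comparison with a null law of \citet{auer2002}. Condition on $(\cG,\cJ,w)$. Let $\PP_x$ be the law of the observations of the round when $x^*=x$. Let $\PP_0$ be their law when the signs follow their posterior given $\cG$ alone.

After any common sequence of observations, the log-odds of $\xi_{x,j}$ under the two laws differ by at most $2\alpha/(1-2\alpha)\le4\alpha$. So its two posterior means differ by at most $2\alpha$. The two predictive distributions of the next sample from $x$ then have $\chi^2$-divergence at most $8\alpha^2\varepsilon^2$. Those of the other arms coincide. By the chain rule, $\mathrm{KL}(\PP_0\,\|\,\PP_x)$ is at most $8\alpha^2\varepsilon^2$ times the expected number of plays of $x$ under $\PP_0$. Its average over $x\in\cJ$ is therefore at most $8\alpha^2\varepsilon^2L/J'\le2^{-7}$. By Pinsker's inequality, each episode plays $x^*$ with probability at most $1/J'+2^{-4}\le1/8$.

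\emph{Conclusion.} Given $(\cG,\cJ,x^*,w)$, each $Y_x-\bar Y_x$ is a centered average of $d$ independent signs. For $S\ge S_0$, Lemma~\ref{l:conc}(d) gives
\[
\E\max_{x\in\cJ}(Y_x-\bar Y_x)_+\le\sqrt{2\ln(J'+1)/d}\le\alpha/8 .
\]
In each episode, the expected value of the algorithm's choice is thus at most $\frac{1+H'}2+\frac{H'\varepsilon}2(\frac\alpha8+\frac\alpha8)$. Comparing with $x^*$, we conclude that
\[
\E[\regret]\ge\frac{TH'\varepsilon\alpha}4=\Omega\big(H(dJ')^{1/4}\sqrt{KT}\big)=\Omega\big(H^{3/2}S^{3/4}\min\{J,S\}^{1/4}\sqrt{AT}\big).\tag*{\qed}
\]

\section{CONCENTRATION INEQUALITIES}

We use the following standard facts. For (a), (b) and (d), see \citet{blm}.

\begin{lemma}\label{l:conc}
\begin{enumerate}
\item[(a)] \emph{(Bernstein)} The average of $n$ i.i.d.\ variables in $[0,b]$ with standard deviation $\sigma$ is within $\sigma\sqrt{2u/n}+bu/n$ of its mean with probability at least $1-2e^{-u}$.
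\item[(b)] \emph{(Hoeffding, McDiarmid)} Let $X$ be a function of independent variables that changes by at most $c_i$ when the $i$th variable changes. Then $\E e^{\lambda(X-\E X)}\le\exp(\lambda^2\sum_ic_i^2/8)$ for all real $\lambda$, and $\PP(X-\E X\ge a)\le\exp(-2a^2/\sum_ic_i^2)$ for $a>0$.
\item[(c)] \emph{(Ville)} A nonnegative supermartingale that starts at $1$ ever reaches $a>0$ with probability at most $1/a$.
\item[(d)] If $X_1,\ldots,X_m$ satisfy $\E e^{\lambda X_i}\le e^{\lambda^2\sigma^2/2}$ for all $\lambda>0$, then $\E\max_i(X_i)_+\le\sigma\sqrt{2\ln(m+1)}$.
\end{enumerate}
\end{lemma}

\end{document}
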